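# Location-Dependent Noise and the Efficiency of Blind Random Search in Dimensions up to Four

Claude

*Autonomous unpublished manuscript*

A random search is *blind* if it uses the simulation output at its sampled points but never their coordinates. We ask how well a blind search that allocates $c$ replications sequentially can estimate the maximum of a $C^3$ objective with a unique, nondegenerate, interior maximizer $\theta^*$ in dimension $d\le4$. We find the exact local asymptotic minimax risk in two Gaussian models. With constant variance, it is the risk of an oracle who knows $\theta^*$, multiplied by about $1.21$, $\pi/2$, about $2.34$, and $6\log\log c$ for $d=1,2,3,4$. With a smooth variance whose gradient at $\theta^*$ is nonzero, the factors are $1$, $1.21$, $\pi/2$, and $2.34$. The noise thus removes exactly one dimension, and extra noise can make the problem easier. More generally, $r$ output statistics whose smooth means have independent gradients at $\theta^*$ remove $r$ dimensions. When $d-r\le3$, the corresponding central limit theorem holds for light-tailed noise with Lipschitz variance positive at $\theta^*$.

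Categories and Subject Descriptors: G.3 [**Probability and Statistics**]

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Random search, simulation, asymptotic efficiency, square-root boundaries

## 1. INTRODUCTION

Consider the problem of computing
$$\alpha^*=\max_{\theta\in\Lambda}\alpha(\theta),$$
where $\Lambda\subset\mathbb R^d$ and $\alpha(\theta)=EX(\theta)$ must be estimated by simulation. Simple random search draws points at random, divides $c$ replications equally among them, and reports the largest sample mean. Chia and Glynn [2013] show that its best rate is $c^{-2/(d+4)}$. The noise enters their limit laws only through its variance $\sigma^2(\theta^*)$ at the maximizer.

Their estimator is blind, since it never reads the coordinates of a point. Their model, however, lets the whole distribution of $X(\theta)$ vary with $\theta$. Can the noise tell a blind search where it is, and how much is that worth?

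There is reason to expect an effect. The gradient of $\alpha$ vanishes at $\theta^*$, so the mean of $k$ replications detects only displacements of order $k^{-1/4}$. The gradient of the variance need not vanish, and the sample variance then detects displacements of order $k^{-1/2}$ in one direction. We measure the effect by comparing the best sequential blind search with an oracle who spends every replication at $\theta^*$ and has variance $\sigma^2(\theta^*)/c$.

Sequential blind search is an infinite-armed bandit problem [Berry et al. 1997] with tail exponent $d/2$. The closest work is Wang et al. [2022]. For Gaussian noise of constant variance, and assuming only power bounds on the tail, they find the rate for estimating the maximum up to subpolynomial factors; it is $c^{-1/2}$ when $d\le4$. For selecting a good point with bounded outputs, Carpentier and Valko [2015] obtain $c^{-1/2}$ when $d<4$, with logarithmic factors when $d=4$. Zhou and Spall [2026] study almost sure convergence and rates of noisy blind search. These results give neither the efficiency constants nor the exact estimation rate at $d=4$. Procedures that *choose* their locations can attain $c^{-1/2}$ in any dimension; see Belitser et al. [2012].

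For $C^3$ objectives with a unique nondegenerate interior maximizer and $d\le4$, our contributions are as follows.

(a) For Gaussian noise, we determine the local asymptotic minimax risk of blind search; see Theorems 3.2, 4.2, and 4.3. Its ratio to the oracle variance is given below, with decimals rounded.

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|---|
| $\sigma^2$ constant | $1.21$ | $\pi/2$ | $2.34$ | $6\log\log c$ |
| $\sigma^2$ smooth, $\nabla\sigma^2(\theta^*)\ne0$ | $1$ | $1.21$ | $\pi/2$ | $2.34$ |

(b) We show that $r$ output statistics whose smooth means have independent gradients at $\theta^*$ reduce the dimension to $d-r$. For $d-r\le3$, the resulting central limit theorem holds for light-tailed noise (Assumption 3 below). We prove its optimality only in Gaussian models.

Several ingredients are classical. Endpoint estimation from exact observations is studied by Woodroofe [1972] and Hall [1982]. Critical square-root boundaries appear in Breiman [1967] and Shepp [1967], and yield sharp martingale inequalities in Davis [1976]. Iterated-logarithm sampling costs appear in Farrell [1964] and Chen et al. [2017].

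Section 2 sets up the model and defines the constants. Section 3 proves the lower bounds, Section 4 constructs estimators that attain them, and Section 5 discusses what remains open.

## 2. PROBLEM FORMULATION AND PRELIMINARY THEORY

Let $\Lambda\subset\mathbb R^d$ be compact, with $1\le d\le4$, and let $\theta_1,\theta_2,\dots$ be iid with density $g$ on $\Lambda$. A replication at $\theta$ returns a copy of $(X(\theta),Y(\theta))\in\mathbb R\times\mathbb R^r$, where $0\le r\le d$. Given the points, replications are independent. Put $\mu(\theta)=EY(\theta)$ and $\sigma^2(\theta)=\operatorname{var}X(\theta)$. The statistic $Y$ may be a function of $X$, in which case nothing beyond $X$ is observed.

A *blind procedure* makes at most $c$ replications. Before each one it names an index $i\le c$, using earlier outputs and independent random numbers, and the replication is made at $\theta_i$. It finally reports an estimate $\hat\alpha(c)$.

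We call a function *smooth* if it is defined on $\mathbb R^d$ with bounded continuous derivatives of orders $0$ to $3$, and write $\|\cdot\|_3$ for the corresponding norm.

*Assumption 1.* $\alpha$ is smooth and has a unique maximizer $\theta^*$ over $\Lambda$. This point is interior, the Hessian $H$ there is negative definite, and $g$ is positive and continuously differentiable near it.

*Assumption 2.* $\mu$ is smooth, and its Jacobian $\dot\mu$ at $\theta^*$ has rank $r$.

*Assumption 3.* For some $t>0$, $\sup_\theta E\exp(t|X(\theta)|+t\|Y(\theta)\|)<\infty$. The function $\sigma^2$ is Lipschitz, and $\sigma(\theta^*)>0$.

The lower bounds concern two models.

*Model A.* $X(\theta)\sim N(\alpha(\theta),\sigma^2)$ with $\sigma>0$ constant, and $Y(\theta)\sim N(\mu(\theta),I_r)$ is independent of $X(\theta)$.

*Model B.* $X(\theta)\sim N(\alpha(\theta),\sigma^2(\theta))$, where $\sigma^2$ is smooth and positive and $\nabla\sigma^2(\theta^*)\ne0$. Here $r=1$ and $Y=X^2$. Assumption 2 holds because $\nabla(\alpha^2+\sigma^2)=\nabla\sigma^2$ at $\theta^*$.

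The two rows of the table are Model A with $r=0$ and Model B.

Throughout, $\ell=\log c$, the letter $C$ denotes constants, and $\tilde O(y)$ means $O(\ell^Cy)$. An event is *negligible* if its probability is $O(c^{-j})$ for every $j$. The variables from whose expectations we discard negligible events have moments bounded by powers of $c$, so the resulting errors are of the same negligible order. In Models A and B, all constants can be chosen uniformly over a small $\|\cdot\|_3$-neighborhood of $\alpha$.

Call a random variable $\Delta\in[0,C]$ *$\beta$-regular* if, on $[0,1/C]$, it has a density
$$ax^{\beta-1}(1+e(x)),\qquad |e(x)|\le C\sqrt x,\quad 1/C\le a\le C.$$

**LEMMA 2.1.** *Under Assumptions 1 and 2, there are $C^3$ coordinates $(u,w)$ near $\theta^*$, with $u=\mu(\theta)-\mu(\theta^*)$, and arbitrarily small neighborhoods $\mathcal B$ of $\theta^*$, each a product of balls, with the following properties.*

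*(i) The maximum $A(u)=\max_w\alpha(u,w)$ over $\mathcal B$ is attained at an interior point $w(u)$. The function $A$ is $C^3$, and*
$$A(u)=\alpha^*-\tfrac12u^T\Sigma^{-1}u+O(\|u\|^3),\qquad \Sigma=\dot\mu(-H)^{-1}\dot\mu^T.$$

*(ii) The residual gap $\Delta=A(u)-\alpha(u,w)$ is of exact order $\|w-w(u)\|^2$. If $r<d$, then given $\theta_1\in\mathcal B$ and $u$, it is $(d-r)/2$-regular, uniformly in $u$.*

PROOF. Complete $u$ to a coordinate system by $d-r$ linear functions $w$ of $\theta-\theta^*$. Since $\nabla\alpha(\theta^*)=0$, the Hessian remains negative definite. Choose the $w$-ball and then the $u$-ball so small that $\alpha(u,\cdot)$ is uniformly concave, with its maximizer in the inner half of the $w$-ball. This gives the order of $\Delta$.

The implicit function theorem makes $w(\cdot)$ of class $C^2$. Since $\nabla A(u)=\nabla_u\alpha(u,w(u))$, the function $A$ is $C^3$. Maximizing $y^THy/2$ subject to $\dot\mu y=u$ gives its expansion.

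Along a ray $w=w(u)+t\zeta$, the gap is $t^2Q(\zeta)(1+O(t))$ and its derivative is $2tQ(\zeta)(1+O(t))$, for a positive definite form $Q$. The conditional density of $w$ is a constant times $1+O(t)$. Changing variables from $t$ to $\Delta$ in polar coordinates proves regularity. □

Taking $r=0$ shows that $\alpha^*-\alpha(\theta_1)$ is itself $d/2$-regular, because $\alpha$ stays away from $\alpha^*$ outside $\mathcal B$.

We next define the constants. Let $\beta\in\{1/2,1,3/2,2\}$, let $\phi$ be the standard normal density, and put
$$f(z)=\int_0^\infty x^{\beta-1}\phi(x-z)\,dx,\qquad p=f'/f,\qquad \omega=-p'.$$
Let $\nu_z$ be the law with density $x^{\beta-1}\phi(x-z)/f(z)$ on $x>0$. If $U\sim\nu_z$, then
$$E(U-z)=p,\qquad E(U-z)^2-1=f''/f=p^2-\omega,\qquad \operatorname{var}U=1-\omega. \tag{1}$$
Integration by parts gives $EU(U-z)=\beta$. Equivalently,
$$f''+zf'=(\beta-1)f,\qquad \omega=1-\beta+p(p+z). \tag{2}$$

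Write $z_\pm=\max(\pm z,0)$. The density of $\nu_z$ is at most $C(x/(1+z_+))^{\beta-1}\phi(x-z)$ for $z\ge-1$, and at most $C|z|^\beta x^{\beta-1}e^{-|z|x}$ for $z<-1$. Hence
$$E|U-z|^j\le C_j(1+z_-)^j,\qquad E\log^2\frac{U}{1+z_+}\le C\log^2(2+z_-). \tag{3}$$
In particular, $p$, $\omega$, and $\omega'$ are $\tilde O(1)$ on $z\ge-3\ell$.

**LEMMA 2.2.** *(i) If $\beta<2$, then $f'$ has a unique maximizer $b$. Put $\kappa_{2\beta}=1/p(b)^2$. On $(-\infty,b)$ we have $f''>0$ and $p>p(b)$, and on the whole line*
$$\kappa_{2\beta}\,p^2\le 1+\frac{2}{2-\beta}\,\frac{f''}{f}. \tag{4}$$

*(ii) If $\beta=2$, then $G=p^2f/\phi$ satisfies $(\phi G')'=2\omega^2f$, and $\int\omega^2f\,dz=1/2$.*

PROOF. (i) The set $\{f'>0\}$ is an interval starting at $-\infty$, and $f'$ tends to zero at both of its ends. Indeed, $f'=\phi$ for $\beta=1$. For $\beta=3/2$, $f'$ is half the function $f$ belonging to $\beta=1/2$. For $\beta=1/2$, $f$ vanishes at $\pm\infty$ and, by (2), each critical point is a strict maximum.

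Differentiating (2) gives $f'''+zf''=(\beta-2)f'$. So on this interval every zero of $f''$ is a downcrossing, and there is exactly one, namely $b$.

On the same interval put $R=(\omega-1+\beta/2)/p^2=1+z/p-\beta/(2p^2)$. By (2),
$$R'=\frac{p^2+(zp-\beta)\omega}{p^3}=\frac{(1-\omega)(p^2-\omega)}{p^3}.$$
By (1), this has the sign of $f''$. Thus $R\le R(b)=1-(1-\beta/2)\kappa_{2\beta}$, that is,
$$\omega\le1-\beta/2+R(b)p^2,$$
which rearranges to (4).

Since $p+z=EU>0$, we have $1-\beta<\omega<1$ where $p>0$, and so $R(-\infty)=0$. Hence $R>0$ on $(-\infty,b]$. Therefore $\omega>0$ there, and $p$ is decreasing. Finally, where $p\le0$, (2) gives $\omega\le1-\beta$, so the last display still holds.

(ii) From (2), $\omega'=p-(2p+z)\omega$. Direct differentiation now gives $\phi G'=f'(1-\omega)$ and $(f'(1-\omega))'=2\omega^2f$. Here $f'$ is the normal distribution function and $f=\phi+zf'$. Thus $f'(1-\omega)$ runs from $0$ to $1$. □

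For $\beta=1$ we have $b=0$, so $\kappa_2=\pi/2$. For $\beta=1/2$ and $3/2$, (2) gives $\kappa_{2\beta}=4b^2$. Numerically, $b\approx-0.551$ and $b\approx0.765$, so $\kappa_1\approx1.21$ and $\kappa_3\approx2.34$. Put $\kappa_0=1$ and
$$v_j(c)=\frac{\kappa_j}{c}\quad(0\le j\le3),\qquad v_4(c)=\frac{6\log\log c}{c}.$$

To see how $f$ arises, consider a *standard point*. Its outputs are $X_j=\alpha^*-\Delta+\xi_j$, where $\Delta$ is $\beta$-regular and the $\xi_j$ are independent standard normals, independent of $\Delta$. Let $\mathcal F_k=\sigma(X_1,\dots,X_k)$ and
$$W_k=\sum_{j\le k}\xi_j,\quad N_k=\frac{W_k}{\sqrt k},\quad U_k=\sqrt k\,\Delta,\quad Z_k=\sqrt k(\alpha^*-\bar X_k)=U_k-N_k.$$
The statistic $Z_k$ is sufficient for $\Delta$.

**LEMMA 2.3.** *Let $k\le c$, $z\ge-2\ell$, and $x=(\ell^2+z_+)/\sqrt k\le1/\ell$. Then $Z_k$ has density $ak^{-\beta/2}f(z)(1+O(\sqrt x))$ at $z$. If $|h(y)|\le1+(y-z)^2$, then*
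$$E[h(U_k)\mid Z_k=z]=\int h\,d\nu_z+\tilde O(\sqrt x).$$

PROOF. Integrate $\phi(y-z)$ and $h(y)\phi(y-z)$ against the law of $U_k$, and also against $ak^{-\beta/2}y^{\beta-1}dy$. On $|y-z|\le\ell^2$ the two measures have ratio $1+O(\sqrt x)$. The remaining region contributes $O(e^{-\ell^4/4})$ under either measure, whereas $ak^{-\beta/2}f(z)\ge e^{-3\ell^2}$ for large $c$. □

## 3. LOWER BOUNDS FOR THE ESTIMATION ERROR

By Lemma 2.3, a point simulated $\tau$ times contributes a score for $\alpha^*$ of about $\sqrt\tau\,p(Z_\tau)$. Wald's identity $EW_\tau^2=E\tau$ suggests that $\tau f''(Z_\tau)/f(Z_\tau)$ has mean near zero. Inequality (4) should then limit the Fisher information to $1/\kappa_{2\beta}$ per replication, whatever the sampling rule. The case $\beta=2$ needs a separate argument, which we give first.

**LEMMA 3.1.** *For a standard point with $\beta=2$ and fixed $\gamma\in(0,1)$, uniformly over stopping times $1\le\tau\le c$,*
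$$E[\tau p(Z_\tau)^2;\ \tau\ge c^{1-\gamma}]\le\frac{\gamma+o(1)}{2\log\ell}\,E\tau.$$

PROOF. Let $P_0$ be the law with $\Delta=0$, and embed $W$ in a Brownian motion. Under $P_0$, $Z(t)=Z_{e^t}$ is a stationary Ornstein–Uhlenbeck process with generator $h\mapsto(\phi h')'/(2\phi)$. By Lemma 2.3, for $k$ at least a fixed power of $c$ and $|Z_k|\le\ell$,
$$\frac{dP}{dP_0}\Big|_{\mathcal F_k}=(1+o(1))\,\frac ak\,\frac{f(Z_k)}{\phi(Z_k)}. \tag{5}$$

Put $Q(t)=P_0(\log\tau>t)$, $s=(\log\ell)^2$, $t_*=(1-\gamma)\ell$, and $\Pi=Q(t_*-s)$. Given $Z(t)=z$, the law of $Z(t-s)$ is $N(ze^{-s/2},1-e^{-s})$. Comparing it with $N(0,1)$ in total variation and using the Markov property gives
$$P_0(\log\tau>t-s\mid Z(t)=z)=Q(t-s)+O(\ell^{-10}),\qquad |z|\le\ell^2. \tag{6}$$

*The information.* Denote the left side of the lemma by $\mathcal I$. Since $p(z)\le1/z$ for $z>0$, the event $Z_\tau>\ell$ contributes at most $E\tau/\ell^2$. The event $Z_\tau<-\ell$ is negligible. By (5), the rest is
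$$(1+o(1))\,a\,E_0[G(Z_\tau);\ |Z_\tau|\le\ell,\ \log\tau\ge t_*].$$
We have $0\le G\le Ce^{\ell^2/2}$ on $[-\ell,\ell]$. Itô's formula, Lemma 2.2(ii), and Fatou's lemma, applied conditionally at time $t_*$, bound this expectation by
$$E_0\big[G(Z(t_*))\wedge Ce^{\ell^2/2};\ \log\tau\ge t_*\big]+\int_{t_*}^{\ell}E_0\Big[\frac{\omega^2f}{\phi}(Z(t));\ \log\tau>t\Big]dt.$$

In the first term, $|Z(t_*)|>2\ell$ contributes $O(e^{-\ell^2})$, and $\int_{-2\ell}^{2\ell}p^2f=O(\log\ell)$. In the second, $\int_{|z|>\ell^2}\omega^2f=O(\ell^{-4})$. So (6) yields
$$\mathcal I\le(1+o(1))\frac a2\int_{t_*-s}^{\ell}Q\,dt+O(\Pi\log\ell+\ell^{-3})+\frac{E\tau}{\ell^2}.$$
If $\Pi\le\ell^{-2}$, the lemma follows because $E\tau\ge1$.

Otherwise fix $0<\eta<1-\gamma$ and put $\mathcal T=\int_{\eta\ell}^\ell Q\,dt$. Since $Q$ is nonincreasing, $\mathcal T\ge\ell\Pi/C$ and
$$\mathcal I\le\Big(\frac{\gamma}{2(1-\eta)}+o(1)\Big)a\mathcal T+\frac{E\tau}{\ell^2}. \tag{7}$$

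*The cost.* Let $h=f/\phi$ on $z^2\le2(1-\eta)\log\ell$, and $h=0$ elsewhere. Then $\bar h=\int h\phi\sim(1-\eta)\log\ell$ and $h\le\ell^{1-\eta/2}$. For $t=\log k$, (6) gives
$$E_0[h(Z_k);\tau>k]\ge\bar h\,\big(Q(t)-O(\ell^{-10})\big)-\ell^{1-\eta/2}\big(Q(t-s)-Q(t)\big). \tag{8}$$

Fix an integer $M>1+4/\eta$ and put $t_j=j\eta\ell/M$. Since $Q(t_M)\ge\ell^{-2}$, some $1\le j<M$ has $Q(t_j)\le\ell^{2/(M-1)}Q(t_{j+1})$. Divide (8) by $k$ and sum over $e^{t_j+s}\le k\le c$.

The leading terms sum to at least $\bar h\mathcal T'$, where
$$\mathcal T'=\int_{t_j+s+1}^\ell Q\,dt\ge\max\{\mathcal T,\ \ell Q(t_{j+1})/C\}.$$
Because $\sum_{\tau\le k<\tau e^s}1/k\le s+1$, the last terms sum to at most $\ell^{1-\eta/2}(s+1)Q(t_j)=o(\mathcal T')$. Using (5) in $E\tau=\sum_kP(\tau>k)$, we obtain
$$E\tau\ge(1-\eta-o(1))\,a\mathcal T\log\ell.$$
Combine this with (7) and let $\eta\downarrow0$. □

We can now state the lower bound. In it, the objective $\alpha'$ varies, while $\sigma$, and in Model A also $\mu$, stays fixed.

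**THEOREM 3.2.** *Suppose that Assumptions 1 and 2 hold in Model A or Model B. For every $\varepsilon>0$,*
$$\lim_{K\to\infty}\liminf_{c\to\infty}\ \inf_{\hat\alpha}\ \sup_{\|\alpha'-\alpha\|_3\le\varepsilon}E_{\alpha'}\min\Big\{K,\frac{(\hat\alpha(c)-\max_\Lambda\alpha')^2}{v_{d-r}(c)}\Big\}\ \ge\ \sigma^2(\theta^*),$$
*where the infimum is over all blind procedures.*

PROOF. Write $v=v_{d-r}(c)$ and $\beta=(d-r)/2$. Fix $\eta\in(0,1/30)$ and $h>0$. Apply Lemma 2.1, with $\sigma^2$ in place of $\mu$ in Model B. Take $\mathcal B$ so small that $\sigma^2\ge(1-\eta)\sigma^2(\theta^*)$ on it, and let $\Delta_0$ be the residual gap of $\alpha$.

*A perturbation.* Choose an infinitely differentiable $\chi_0$ with values in $[0,1]$, equal to $0$ below $1/3-2\eta$ and to $1$ above $1/3-\eta$. Choose a similar cutoff $\chi_1(u)$, equal to $1$ near $0$ and to $0$ near the edge of the $u$-ball ($\chi_1=1$ if $r=0$). Put
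$$F(x)=\chi_0\Big(\frac{\log(1/x)}{\ell}\Big),\quad F(0)=1,\qquad \chi=\chi_1(u)F(\Delta_0)\,1_{\mathcal B},$$
and let $\alpha_\delta=\alpha+\delta\chi$ for $|\delta|\le h\sqrt v$.

The derivatives of $F$ vanish below $c^{-1/3+\eta}$ and satisfy $|F^{(j)}(x)|\le Cx^{-j}$. Also $\|\nabla\Delta_0\|\le C\sqrt{\Delta_0}$. Hence $\|\chi\|_3=O(c^{1/2-3\eta/2})$, and $\|\alpha_\delta-\alpha\|_3\to0$.

For large $c$, therefore, $\alpha_\delta$ is maximized at its critical point $\theta^*$, with value $\alpha^*+\delta$. Its residual gap is
$$\Delta=\Delta_0+\delta\chi_1(u)(1-F(\Delta_0))\in[\Delta_0/2,\,2\Delta_0].$$
If $r<d$, this is conditionally $\beta$-regular, uniformly in $u$ and $\delta$, by Lemma 2.1.

*Reduction to one point.* Tell the procedure which points lie in $\mathcal B$, and their values of $u$. This can only help it. The outputs at other points have laws free of $\delta$. Given $u$, the noise variance at a point in $\mathcal B$ is known, and $Y$ carries no further information. After division by $\sigma$, and when $r<d$, such a point is standard, with its own upper endpoint in the role of $\alpha^*$.

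The likelihood factors over the points, and point $i$ contributes the score $V_i/\sigma(\theta_i)$. Here $V_i$ is the martingale $E[\chi(\theta_i)W_k\mid\mathcal F_k]$, evaluated at the number $k=\tau_i$ of replications the point receives. In the procedure's own time these martingales never move at the same step, so they are orthogonal. The Fisher information thus satisfies
$$I(\delta)\le\frac{\sum_iEV_i^2}{(1-\eta)\sigma^2(\theta^*)}.$$

Condition on the revealed information, the procedure's random numbers, the output streams of all other points, and in Model A the $Y$'s. Then $\tau_i$ is a stopping time for the outputs at point $i$. Dropping the index, we claim that uniformly over such stopping times,
$$EV^2\le(1+12\eta+o(1))\,\frac{E\tau}{cv}. \tag{9}$$
If $r=d$, this follows from $EV^2\le EW_\tau^2=E\tau$. So let $r<d$ and $\tau\ge1$.

Put $\bar\chi_k=\chi_1(u)F((1+(Z_k)_+)/\sqrt k)$ and $e_c=(\log\ell)/\ell$. We show that outside a negligible event, for all $k\le c$ and with $z=Z_k$,
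$$\begin{aligned}E[\chi N_k\mid\mathcal F_k]&=\bar\chi_k\,p(z)+O(e_c(1+z_-)),\\ E[\chi^2(N_k^2-1)\mid\mathcal F_k]&=\bar\chi_k^2\,\frac{f''}{f}(z)+O(e_c(1+z_-)^2).\end{aligned} \tag{10}$$
We may assume that $z\ge-\ell$ and, by Markov's inequality, that $E[1+N_k^2;|N_k|>\ell\mid\mathcal F_k]\le1/c$.

Suppose first that $(1+z_+)/\sqrt k\le c^{-1/8}$. Then Lemma 2.3 applies with error $\tilde O(c^{-1/16})$, and
$$|\chi-\bar\chi_k|\le\min\Big\{1,\ \frac C\ell\Big(1+\Big|\log\frac{U_k}{1+z_+}\Big|\Big)\Big\}.$$
So (10) follows from (1), (3), and the Cauchy–Schwarz inequality.

Otherwise $\bar\chi_k=0$. Note that $\chi\ne0$ forces $\Delta\le c^{-1/4}$. If $k>c^{1/3}$, this forces $|N_k|>\ell$. If $k\le c^{1/3}$, the likelihood of any gap in $[c^{-1/5},2c^{-1/5}]$ is at least half that of any gap in $[0,c^{-1/4}]$, so the latter interval has posterior probability $O(c^{-\beta/20})$. In both cases $E[\chi(1+N_k^2)\mid\mathcal F_k]=\tilde O(c^{-1/40})$. This proves (10).

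Now $\tau(Z_\tau)_-^2\le W_\tau^2$. Wald's identity, conditionally on the point, gives $EW_\tau^2=E\tau$ and $E[\chi^2(W_\tau^2-\tau)]=0$. Hence (10) implies
$$EV^2=E[\tau\bar\chi_\tau^2p(Z_\tau)^2]+O(e_c)E\tau,\qquad E\Big[\tau\bar\chi_\tau^2\frac{f''}{f}(Z_\tau)\Big]=O(e_c)E\tau.$$
For $\beta<2$, (9) follows from (4). For $\beta=2$, $\bar\chi_\tau\neq0$ requires $\tau\ge c^{2/3-4\eta}$, and (9) follows from Lemma 3.1 with $\gamma=1/3+4\eta$.

*From information to risk.* The van Trees inequality [Gill and Levit 1995] states that the Bayes mean squared error for $\delta$ is at least $1/(EI(\delta)+I_0)$, where $I_0$ is the Fisher information of an absolutely continuous prior density vanishing at its endpoints. The squared-cosine prior on $[-h\sqrt v,h\sqrt v]$ has $I_0=\pi^2/(h^2v)$.

Projecting $\hat\alpha(c)-\alpha^*$ onto this interval does not increase the error, and makes the normalized squared error at most $4h^2$. Since $\sum_i\tau_i\le c$, (9) shows that for $K\ge4h^2$ the lower limit in the theorem is at least
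$$\Big(\frac{1+12\eta}{(1-\eta)\sigma^2(\theta^*)}+\frac{\pi^2}{h^2}\Big)^{-1}.$$
Let $h\to\infty$ and $\eta\downarrow0$. □

## 4. LIMIT DISTRIBUTIONS FOR EFFICIENT ESTIMATORS

Inequality (4) is an equality at $b$. This suggests simulating each point until its sample mean falls below $\alpha^*-b\sigma/\sqrt k$. That rule needs a preliminary estimate of $\alpha^*$, which we obtain by successive elimination [Even-Dar et al. 2006; Wang et al. 2022].

Put $\epsilon_k=\ell^2/\sqrt k$. Under a uniform exponential moment bound on the noise, Bernstein's inequality shows that outside a negligible event, at each of the first $c$ points and for each $k\le c$, the mean of the first $k$ outputs is within $\epsilon_k$ of its expectation.

**LEMMA 4.1.** *Suppose that the gap below $\alpha^*$ is $\beta$-regular, with $\beta\le2$, and the noise has a uniformly bounded exponential moment. A blind procedure using at most $c/\ell$ replications and $c^{\beta/2}$ points returns $\tilde\alpha=\alpha^*+\tilde O(c^{-1/2})$ with probability tending to one.*

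PROOF. Let $n=\lfloor c/\ell^7\rfloor$ and take $\lceil n^{\beta/2}\rceil$ points. In round $k\le n$, simulate each remaining point once and discard those whose mean trails the largest by more than $2\epsilon_k$. Return the largest final mean, abandoning the run if its budget is exhausted.

With probability tending to one, the smallest gap is at most $\epsilon_n$ and the above deviation bounds hold. The best point then survives, the error is at most $2\epsilon_n$, and all survivors of round $k$ have gap at most $5\epsilon_k$. The expected numbers of points with such gaps sum to at most $C\ell^4\sum_{k\le n}(n/k)^{\beta/2}\le Cn\ell^5=o(c/\ell)$. Markov's inequality finishes the proof. □

We first treat standard points. Compute $\tilde\alpha$ by Lemma 4.1, and put
$$L=e^{\sqrt\ell},\quad n_0=\lceil c^{2/3}L\rceil,\quad n_1=\lfloor c/L\rfloor,\quad B=\sqrt{2\log\ell}+(\log\ell)^{1/4}.$$
Let $B_k=b$ if $\beta<2$ and $k\ge n_0$, and $B_k=B$ otherwise. At a new point, put $\tilde Z_k=\sqrt k(\tilde\alpha-\bar X_k)$ and stop at
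$$\tau=\min\{k:\tilde Z_k>B_k\}\wedge n_1.$$
If $\tau>n_0$, record
$$T=\sqrt\tau\,p(\tilde Z_\tau)-\sqrt{n_0}\,p(\tilde Z_{n_0}),\qquad J=\tau\,\omega(\tilde Z_\tau)-n_0\,\omega(\tilde Z_{n_0}).$$
Otherwise set $T=J=0$. Process new points until their total cost exceeds $c-c/\ell-n_1$, and report the Newton step
$$\hat\alpha(c)=\tilde\alpha+\sum_iT_i\Big/\sum_iJ_i.$$

**THEOREM 4.2.** *For iid standard points with $\beta\in\{1/2,1,3/2,2\}$,*
$$\frac{\hat\alpha(c)-\alpha^*}{\sqrt{v_{2\beta}(c)}}\Rightarrow N(0,1)$$
*as $c\to\infty$, uniformly over $\alpha^*$ and over gap laws with a common regularity constant. If $\beta<2$, then with probability tending to one at most $c^{5/6}$ points are used.*

PROOF. Condition on a preliminary estimate with $\delta=\alpha^*-\tilde\alpha=\tilde O(c^{-1/2})$. Then $Z_k-\tilde Z_k=\delta\sqrt k=\tilde O(L^{-1/2})$ for $k\le n_1$.

Outside a negligible event, all $|\xi_k|$ and $|N_k|$ are at most $\ell$. On $\{\tau>n_0\}$ we then have $|Z_k|\le2\ell$ for $n_0\le k\le\tau$, and the increments of $\tilde Z_k$ in this range are $\tilde O(k^{-1/2})$.

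Let $S_k=E[W_k\mid\mathcal F_k]$, which is a martingale. In the same range, Lemma 2.3 gives
$$\frac{S_k}{\sqrt k}=p(Z_k)+\tilde O(k^{-1/4}),\qquad \frac{E[W_k^2-k\mid\mathcal F_k]}{k}=(p^2-\omega)(Z_k)+\tilde O(k^{-1/4}). \tag{11}$$
Put $D=(S_\tau-S_{n_0})1\{\tau>n_0\}$, so that $ED=0$. A Taylor expansion of $p$ gives
$$T=D+\delta J+\tilde O(\tau^{1/4}+\delta^2\tau^{3/2})=D+\delta J+\tau\,\tilde O((cL)^{-1/2}). \tag{12}$$
Also $ED^2=E[S_\tau^2-S_{n_0}^2;\tau>n_0]$. Combining (11) with optional stopping for $W_k^2-k$ gives
$$ED^2=EJ+\tilde O(L^{-1/2})E\tau. \tag{13}$$

We will show that
$$ED^2/E\tau\sim1/(c\,v_{2\beta}(c)). \tag{14}$$
Two estimates are needed. First, $N_k$ is independent of $\Delta$ and $P(\Delta\le x)\le Cx^\beta$. So for $h\ge0$ and $y\ge1$,
$$E[h(N_k);Z_k\le y]\le Ck^{-\beta/2}E[h(N_k)(y+|N_k|)^\beta]. \tag{15}$$

Second, for continuous $h\ge0$ of compact support, uniformly in $n_0\le k\le n_1$,
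$$E\big[h(Z_k);\max_{j\le k}\tilde Z_j\le B\big]\ge ak^{-\beta/2}\Big(\int hf-o(1)\Big). \tag{16}$$
Indeed, the theorem of Darling and Erdős [1956] implies that $\max_{j\le c}|N_j|-\sqrt{2\log\ell}\to0$ in probability. For fixed $K$, the event $\max_{j\le c}|N_j|\le B-K-1$ therefore has probability tending to one. It is independent of $\Delta$, and together with $U_k\le K$ it implies the event in (16). Integrate over $U_k\le K$ and let $K\to\infty$.

*Proof of (14) for $\beta=2$.* We have $P(\tau>k)\le P(U_k\le B+1+N_k)$. This is $O(B^2/k)$ for all $k\geq1$, and $(1+o(1))aB^2/(2k)$ for $k\ge\ell^4$. Hence $E\tau\le(1+o(1))a\ell\log\ell$.

Let $s_k=\operatorname{var}(U_k\mid\mathcal F_k)$. Given $\mathcal F_k$, the output $X_{k+1}$ has variance $1+s_k/k$. Its covariance with $S_{k+1}$ equals its covariance with $W_{k+1}$, which is $1-s_k$. By the Cauchy–Schwarz inequality and Lemma 2.3, for bounded $Z_k$,
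$$E[(S_{k+1}-S_k)^2\mid\mathcal F_k]\ge\frac{(1-s_k)^2}{1+s_k/k}=\omega(Z_k)^2+o(1).$$
Summing with (16) and using Lemma 2.2(ii) gives
$$ED^2\ge(1-o(1))\frac a2\log\frac{n_1}{n_0}\sim\frac{a\ell}6.$$
This is the lower bound in (14). The upper bound follows from (11) and Lemma 3.1 with $\gamma=1/3$.

*Proof of (14) for $\beta<2$.* Put $\lambda=n_0^{1-\beta/2}$. By (15),
$$E(\tau\wedge n_0)=O(B^\beta\lambda),\qquad E[W_{n_0}^2+n_0;\tau>n_0]=O(\lambda). \tag{17}$$
We show that $E\tau\ge\lambda(\log\ell)/C$, using Wald's identity in the manner of Blackwell and Freedman [1964]. We may assume that $E\tau\le\lambda\ell$.

Since $f''>0$ below $b$, (11), (16), and (17) give
$$\Gamma:=E[W_{n_0}^2-n_0;\tau>n_0]\ge\lambda/C.$$
For $n_0<k<n_1$, optional stopping gives
$$\Gamma=E[W_\tau^2-\tau;n_0<\tau\le k]+E[W_k^2-k;\tau>k].$$
On the first event, $Z_\tau=b+\tilde O(L^{-1/2})$. As $f''(b)=0$, (11) makes the first term $o(\lambda)$. Thus $E[N_k^2;\tau>k]\ge\lambda/(Ck)$.

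On the other hand, (15) shows that for every $y>0$,
$$E[N_k^2;\tau>k]\le y^2P(\tau>k)+Ck^{-\beta/2}e^{-y^2/4}.$$
Take $y^2=4\log(k/n_0)$. Once $k/n_0$ exceeds a large constant, we get $P(\tau>k)\ge\lambda/(Ck\log(k/n_0))$. Summing over $k<n_1$ proves the claim.

Since $B^\beta=o(\log\ell)$, both quantities in (17) are $o(E\tau)$. Hence, by (11),
$$ED^2=E[\tau p(Z_\tau)^2;\tau>n_0]+o(E\tau).$$
Here $Z_\tau\le b+o(1)$, so Lemma 2.2(i) gives $ED^2\ge(1-o(1))E\tau/\kappa_{2\beta}$. The reverse inequality follows from (4) and (11), because $E[W_\tau^2-\tau;\tau>n_0]=\Gamma=o(E\tau)$.

*The limit law.* Put $m=c/E\tau$ and $v=v_{2\beta}(c)$. We have $\tau\le c/L$, and outside a negligible event $|J|+D^2=\tilde O(\tau)$.

By Kolmogorov's inequality, the number $M$ of processed points satisfies $M/m\to1$ in probability. With (13) and (14), the same inequality gives $v\sum_{i\le M}J_i\to1$. Lyapunov's condition holds because $v^2mED^4=\tilde O(1/L)$, so $\sqrt v\sum_{i\le m}D_i\Rightarrow N(0,1)$. Kolmogorov's inequality allows $M$ to replace $m$ here. Finally, (12) gives
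$$\hat\alpha(c)-\alpha^*=\frac{\sum_{i\le M}D_i+\tilde O(\sqrt{c/L})}{\sum_{i\le M}J_i},$$
and the limit law follows. All bounds depend only on the regularity constant.

For $\beta\le3/2$, we have $m=O(c/n_0^{1/4})=o(c^{5/6})$, and Lemma 4.1 uses at most $c^{3/4}$ points. □

After division by a known $\sigma$, Theorem 4.2 covers Model A with $r=0$, including $d=4$. In dimension two the rule is particularly simple, since $b=0$: after screening, a point is kept for as long as its sample mean stays above the preliminary estimate.

We turn to general noise. The idea is to estimate the visible coordinate $u$ of each point and add back the loss $\alpha^*-A(u)$. This flattens the peak into a ridge, and only the $d-r$ unseen directions still contribute to the gap.

**THEOREM 4.3.** *Suppose that Assumptions 1 through 3 hold, with $d\le4$ and $d-r\le3$. There is a blind procedure, depending only on $c$, $d$, and $r$, for which*
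$$\frac{\sqrt c\,(\hat\alpha(c)-\alpha^*)}{\sigma(\theta^*)\sqrt{\kappa_{d-r}}}\Rightarrow N(0,1)$$
*as $c\to\infty$. It also returns a consistent estimate $\hat\sigma$ of $\sigma(\theta^*)$. In Models A and B, the convergence is uniform over a small $\|\cdot\|_3$-neighborhood of $\alpha$.*

PROOF. Put $\beta=(d-r)/2$, $\rho=c^{-1/5}$, and $n=\lceil c^{0.99}\rceil$. Let $\Delta$ be the residual gap of Lemma 2.1. When $r=0$, omit all terms involving $Y$.

*Learning the ridge.* Let $\Psi(\lambda)=\max_\Lambda(\alpha+\lambda^T\mu)$. For small $\lambda$, the tilted objective satisfies Assumption 1 uniformly, and its maximizer $\theta(\lambda)$ is $C^2$. Since $\nabla\Psi(\lambda)=\mu(\theta(\lambda))$, the function $\Psi$ is $C^3$, with
$$\Psi(0)=\alpha^*,\qquad\nabla\Psi(0)=\mu(\theta^*),\qquad\nabla^2\Psi(0)=\Sigma.$$

Apply Lemma 4.1, with exponent $d/2$, to the outputs $X+\lambda^TY$ for each $\lambda\in c^{-1/6}\{-1,0,1\}^r$. With probability tending to one, central differences give estimates $\tilde\alpha,\hat\mu,\hat\Sigma$ of these three quantities with errors $\tilde O(c^{-1/2})$, $\tilde O(c^{-1/3})$, and $\tilde O(c^{-1/6})$. Condition on such estimates, and put $q(y)=\frac12(y-\hat\mu)^T\hat\Sigma^{-1}(y-\hat\mu)$. On $\mathcal B$,
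$$\alpha(\theta)+q(\mu(\theta))=\alpha^*-\Delta+O(\|u\|^3)+\tilde O\big(c^{-1/6}\|u\|^2+c^{-1/3}\|u\|+c^{-2/3}\big). \tag{18}$$
For $\|u\|\le2\rho$, the error is $\tilde O(c^{-8/15})$.

*Screening.* Simulate a new point up to $n$ times. Reject it at step $k$ if
$$\|\bar Y_k-\hat\mu\|>\rho+\epsilon_k\quad\text{or}\quad\bar X_k+q(\bar Y_k)<\tilde\alpha-3\epsilon_k,$$
and accept it if it is never rejected. Outside a negligible event, the following statements hold.

(a) A point of $\mathcal B$ with $\|\mu(\theta)-\hat\mu\|\le\rho$ and $\Delta\le\epsilon_n$ is accepted. This follows from (18), because convexity gives $q(\bar Y_k)\ge q(\mu(\theta))-O(\rho\epsilon_k)$.

(b) A point that passes step $k\ge\ell^6$ lies in $\mathcal B$ and has $\|\mu(\theta)-\hat\mu\|\le\rho+2\epsilon_k$ and $\Delta\le5\epsilon_k$. Indeed, the first test gives the bound on $\mu$, and so $q(\bar Y_k)=q(\mu(\theta))+o(\epsilon_k)=o(1)$. The second test then forces $\theta\in\mathcal B$. The error in (18) is $o(\epsilon_k)$, which bounds $\Delta$.

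By Lemma 2.1, the acceptance probability is of exact order $\rho^r\epsilon_n^\beta$, and the probability of passing step $k$ is $\tilde O((\rho+\epsilon_k)^r\epsilon_k^\beta)$. Since $1/\rho\le n^{1/4}$, the ratio of the latter to the former is $\tilde O((n/k)^{d/4})$. As $d\le4$, summing over $k$ shows that an accepted point costs $\tilde O(n)$ replications on average.

By (b), an accepted point has $\|\mu(\theta)-\hat\mu\|>\rho$ with probability $O(\epsilon_n/\rho)=O(c^{-1/4})$. Apart from this possibility and negligible events, (a) shows that its gap has, on $[0,\epsilon_n]$, a density proportional to a mixture of the densities in Lemma 2.1(ii). This interval has probability bounded away from zero. So when $r<d$, the law of $\Delta/\epsilon_n$ at an accepted point is within $O(c^{-1/4})$ in total variation of a $\beta$-regular law whose constant is free of $c$.

Outside a negligible event, accepted points lie within $O(\rho+\sqrt{\epsilon_n})=O(\rho)$ of $\theta^*$. Let $\hat\sigma^2$ be the sample variance of $n$ fresh replications at the first accepted point, which is then discarded. With probability tending to one, $\hat\sigma=\sigma(\theta^*)+O(\rho)$. Condition on such a value.

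*Batching.* Put $n'=\lceil\epsilon_n^{-2}\rceil$. At an accepted point, form a *batch output*
$$\frac{\sqrt{n'}}{\hat\sigma}\big(\bar X'+q(\bar Y_n)-\tilde\alpha\big)+c^{-1/10}\zeta.$$
Here $\bar X'$ averages $n'$ fresh replications, $\bar Y_n$ comes from the screening, and $\zeta$ is an independent standard normal. By (18) and the bound $q(\bar Y_n)-q(\mu(\theta))=O(\rho\epsilon_n)$, its conditional mean is $\alpha^\circ-\Delta^\circ+O(c^{-0.03})$, where
$$\alpha^\circ=\sqrt{n'}(\alpha^*-\tilde\alpha)/\hat\sigma,\qquad\Delta^\circ=\sqrt{n'}\,\Delta/\hat\sigma.$$

A standardized sum of $n'$ iid variables is within Wasserstein-1 distance $m_3/\sqrt{n'}$ of $N(0,1)$, where $m_3$ is the standardized third absolute moment [Goldstein 2010]. The centered first term of a batch output is therefore within distance $O(\rho)$ of $N(0,1)$. Adding $t\zeta$ to two variables at Wasserstein distance $y$ leaves them within $y/t$ in total variation. Hence a batch output is within $O(c^{-0.03})$ in total variation of $N(\alpha^\circ-\Delta^\circ,1)$.

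Allow $c'=\lfloor c(1-\ell^{-1/2})/n'\rfloor=\tilde O(c^{0.01})$ batches. Coupling one point and one batch at a time shows that, with probability tending to one, the whole batch experiment coincides with one on iid standard points with upper endpoint $\alpha^\circ$.

If $r<d$, estimate $\alpha^\circ$ by the procedure of Theorem 4.2 with budget $c'$. If $r=d$, the gaps are zero, and we average $c'$ batches at one accepted point. In both cases $\sqrt{c'}(\hat\alpha^\circ-\alpha^\circ)\Rightarrow N(0,\kappa_{d-r})$.

With probability tending to one, at most $(c')^{5/6}+1$ accepted points are needed, and screening that many has expected cost $\tilde O((c')^{5/6}n)=o(c/\ell)$. All work other than the batches thus fits into the remaining $c/\sqrt\ell$ replications with probability tending to one; if it does not, stop and report $0$. Otherwise report $\hat\alpha(c)=\tilde\alpha+\hat\sigma\hat\alpha^\circ/\sqrt{n'}$. Since $c'n'\sim c$, the limit law follows. Uniformity follows from that of Lemma 2.1 and Theorem 4.2. □

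Theorems 4.2 and 4.3 show that, as $\varepsilon\downarrow0$, equality holds in Theorem 3.2, with either the lower or the upper limit in $c$. This is the precise meaning of the table in Section 1. Theorem 4.3 also gives the asymptotic 95% confidence interval $\hat\alpha(c)\pm1.96\,\hat\sigma\sqrt{\kappa_{d-r}/c}$.

It follows that more noise can help. Start from Model A with $r=0$, and add independent Gaussian noise whose variance is small, smooth, and has nonzero gradient at $\theta^*$. Every output becomes noisier. Yet for $d\le3$ the minimax risk is multiplied by nearly $\kappa_{d-1}/\kappa_d<1$, and for $d=4$ its order falls from $(\log\log c)/c$ to $1/c$. A blind procedure cannot add such noise itself, because doing so would require the locations.

## 5. CONCLUSION

In the Gaussian models studied here, and for $d\le4$, the efficiency of blind search depends only on the number $d-r$ of directions that the output does not reveal to first order. The sampling density and the Hessian, which shape the limit law of Chia and Glynn [2013], drop out. Up to three hidden directions cost a factor of at most about $2.34$ relative to the oracle, while four cost $6\log\log c$.

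The results are asymptotic, and the tuning exponents were chosen for the proofs rather than for practical budgets. The procedure must be given $d$ and a statistic $Y$ satisfying Assumption 2. For $d=4$ and $r=0$, we have treated only Gaussian noise of known constant variance. Outside Models A and B, Theorem 4.3 is an upper bound, and other features of the noise may allow a smaller constant. We have not treated dimensions above four.
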